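# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE KERNEL ESTIMATOR OF CONDITIONAL EXPECTED SHORTFALL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Scaillet (2005) on the joint asymptotic normality of kernel estimators of conditional expected shortfall. The data are stationary and strongly mixing at a polynomial rate, local smoothness and moment conditions hold, and bandwidths undersmooth. Kernels may be signed and have unbounded support. The proof uses no blocks, no truncation of the losses, no expansion of the quantile estimator and no limit theorem for dependent data. Two of the original hypotheses, on kernel tails with several lags and on consecutive observations, are amended, and we show that the statement is false as printed.

*Key words:* Kernel, Strong Mixing, Conditional Expected Shortfall, Central Limit Theorem.

*JEL Classification:* C14, C22, G32.

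## 1 Introduction

A risk manager who reports an expected shortfall (ES), the mean loss beyond Value at Risk (VaR), wants the figure to react to recent returns and to come with a margin of error. Scaillet (2005) met both needs with a kernel estimator of ES given lagged returns. His main theorem (Proposition 2 in the May 2004 version, which we follow) states that the estimates at finitely many points are asymptotically normal and independent. Cai and Wang (2008) and Kato (2012) later studied weighted Nadaraya-Watson variants, and Olma (2021) studied a local linear one for i.i.d. data.

The original proof expands the estimator in three kernel averages per point, with coefficients that are kernel estimates at random quantiles. It then truncates the losses, invokes the central limit theorem for dependent kernel sums of Robinson (1983, Lemma 7.1), and removes the truncation.

Our proof rests on two observations. First, the characteristic function of the relevant kernel sum differs from its i.i.d. counterpart by at most a sum of pairwise covariances, and this sum vanishes by dominated convergence. The usual variance calculation therefore proves normality as well. Second, the effects of estimating VaR and of smoothing the losses are bounded together by one nonrandom function with a small mean. A crude rate for VaR then suffices, and the same covariance bound supplies it. Beyond basic analysis, we import only Davydov's covariance inequality and Lyapunov's theorem for independent variables.

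These ideas have precedents. Comparing a characteristic function with the product of its marginals through covariances goes back to Newman (1980), for associated variables. The first of our two telescoping sums underlies Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). The second appears within the Lindeberg method of Rio (1995), Coulon-Prieur and Doukhan (2000) and El Machkouri (2011). The last of these avoids blocks for density estimators under strong mixing, but has bounded summands and needs a cut-off between short and long lags. We need neither.

The first-order insensitivity of ES to VaR follows from the formula of Rockafellar and Uryasev (2000), and is exploited by Chen (2008), Linton and Xiao (2013) and Olma (2021). The closest remainder bound is that of Wei and Zitikis (2022, Corollary 2.1). It concerns monotone distribution functions, which signed kernels do not produce. Our contribution is to shorten and combine these devices into a complete proof.

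We do not prove the theorem under the literal wording of its hypotheses, because under that wording it is false. We amend the kernel tail condition when there are several lags, add a density bound for consecutive observations, and spell out the smoothness that the original proof uses. The estimator, the mixing rate, the moment conditions, the bandwidth rates and the limit are unchanged.

Section 2 fixes notation. Section 3 defines the estimators and states the result. Section 4 shows why amendments are needed, and Section 5 concludes. The proof is in the appendix.

## 2 Framework

Let $(Y_t)_{t\in\mathbb Z}$ be a strictly stationary real process with strong mixing coefficients $\alpha_s$. For integers $0<\tau_1<\dots<\tau_n$, put $Z_t=(Y_{t-\tau_1},\dots,Y_{t-\tau_n})'$. We observe $(Y_t,Z_t)$ for $t=1,\dots,T$.[^1] Write $f(y,z)$ for the density of $(Y_t,Z_t)$, and set

$$\phi(y,z)=\int_{-\infty}^y f(u,z)\,du,\qquad f(z)=\phi(\infty,z),$$

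$$m(y,z)=E[-Y_t\mid Y_t<y,\,Z_t=z],\qquad H(y,z)=E[Y_t^2\mid Y_t<y,\,Z_t=z].$$

Fix $p\in(0,1)$ and distinct points $\zeta_1,\dots,\zeta_d\in\mathbb R^n$. Let $Q_i$ solve $\phi(Q_i,\zeta_i)=pf(\zeta_i)$. The conditional VaR at $\zeta_i$ is $-Q_i$, and the conditional ES is $m_i=m(Q_i,\zeta_i)$. We also write $f_i=f(\zeta_i)$ and $H_i=H(Q_i,\zeta_i)$.

[^1]: Scaillet sums over $T-\tau_n$ dates. The estimators are ratios, so this is only a relabelling of the sample size.

## 3 Kernel estimators of conditional VaR and ES

### 3.1 Definition

The kernels $k_{ij}$ ($i\le d$, $j\le n$) and $l$ are bounded, symmetric and integrate to one. They may take negative values. Their bandwidths are $h_{ij}$ and $h$. Put

$$h^{(i)}=\operatorname{diag}(h_{i1},\dots,h_{in}),\qquad \|h^{(i)}\|=\max_j h_{ij},\qquad b_i=\prod_j h_{ij},\qquad N_i=Tb_i,$$

$$K_i(u)=\prod_j k_{ij}(u_j),\qquad \kappa_i=\int K_i^2,\qquad w_{it}=K_i\big((h^{(i)})^{-1}(\zeta_i-Z_t)\big).$$

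The indicator $I_y(x)=\mathbb 1\{x\le y\}$ has the smoothed version

$$L_y(x)=\frac1h\int_{-\infty}^y l\Big(\frac{u-x}{h}\Big)du=\int l(v)\,I_{y-hv}(x)\,dv. \tag{1}$$

With

$$\hat f_i=\frac1{N_i}\sum_t w_{it},\qquad \hat\phi_i(y)=\frac1{N_i}\sum_t w_{it}L_y(Y_t),\qquad \bar\phi_i(y)=\frac1{N_i}\sum_t w_{it}Y_tL_y(Y_t),$$

Scaillet's estimators are

$$\hat Q_i=\inf\{y:\hat\phi_i(y)/\hat f_i\ge p\},\qquad \hat m_i=-\bar\phi_i(\hat Q_i)/(p\hat f_i).$$

### 3.2 Asymptotic distribution

The following conditions are imposed for all $i,j$.

**Assumption 1 (kernel and bandwidth)**

*(a) $N_i\to\infty$ and $N_i(\|h^{(i)}\|^4+h^4)\to0$.*

*(b) The functions $u^2k_{ij}(u)$ and $u^2l(u)$ are integrable, and for every ball $B$ centred at $\zeta_i$,*
$$E\big[(1+|Y_t|)\,|w_{it}|\,\mathbb 1\{Z_t\notin B\}\big]=O(b_i\|h^{(i)}\|^2).$$

**Assumption 2 (process)**

*(a) For some $\theta>2$, $\sum_{s\ge r}\alpha_s^{1-2/\theta}=O(1/r)$ and $E|Y_t|^\theta<\infty$.*

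*(b) $f_i>0$ and $f(Q_i,\zeta_i)>0$.*

*(c) $f(y,z)$ is $C^2$ near $(Q_i,\zeta_i)$, and is continuous in $z$ at $\zeta_i$ for almost every $y<Q_i$. The functions $f(z)$ and $\phi(Q_i,z)$ are $C^2$ near $\zeta_i$.*

*(d) For some integer $s_0$, the vectors $(Z_0,Z_s)$, $s>s_0$, have uniformly bounded densities on a neighbourhood of $(\zeta_i,\zeta_j)$. For $1\le s\le s_0$, $(Z_0,Y_{s-\tau_1})$ has a bounded density near $(\zeta_i,\zeta_{j1})$.*

*(e) $m(Q_i,z)$ is $C^2$ near $\zeta_i$, and $H(Q_i,z)$ is continuous at $\zeta_i$.*

*(f) For some $\gamma>\theta$, $E[|Y_t|^\gamma\mid Y_t<Q_i,Z_t=z]$ is bounded near $\zeta_i$.*

These conditions differ from the printed ones in three places.

*Kernel tails.* In place of 1(b), Scaillet requires, for some $\omega_i>2$, that $\|h^{(i)}\|^{n+\omega_i-2}\le Cb_i$ and that the kernels be $O((1+|u|)^{-1-\omega_i/n})$. With the exponent $n+\omega_i$ in place of $1+\omega_i/n$, this implies our 1(b). Indeed, second moments are then finite, and $Z_t\notin B$ gives
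$$|w_{it}|\le C\|h^{(i)}\|^{n+\omega_i}\le Cb_i\|h^{(i)}\|^2.$$
The two exponents coincide for $n=1$. So nothing is lost for one lag, nor for Gaussian or compactly supported kernels with any number of lags. If $E[1+|Y_t|\mid Z_t=z]f(z)$ is bounded, finite second moments alone give 1(b), by Markov's inequality. For $n=2$ the printed condition is insufficient (Example 1).

*Consecutive observations.* The printed 2(d) has $s_0=1$ and says nothing about $s=1$, which is insufficient (Example 2). When $\tau_1=1$, our addition only asks that $f(y,z)$ be bounded near $(\zeta_{j1},\zeta_i)$. Allowing $s_0>1$ covers general overlapping lags.

*Smoothness.* The printed 2(c) asks for a $C^2$ density at the points where estimation takes place. The original proof takes second-order expansions of $f(z)$, of $\phi(Q_i,z)$, and of $f(y,z)$ for all $y\le Q_i$. Our 2(c) records the part of this that we use.

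**Proposition 1** *Under Assumptions 1 and 2, the vector with components $N_i^{1/2}(\hat m_i-m_i)/\bar V_i$, $i=1,\dots,d$, converges in distribution to $\mathcal N(0,\mathrm{Id}_d)$, where*

$$\bar V_i^2=\frac{\kappa_i}{pf_i}\Big(H_i-pm_i^2+(1-p)(Q_i^2+2Q_im_i)\Big)=\frac{\kappa_i}{p^2f_i}\operatorname{Var}\big[(Q_i-Y_t)_+\mid Z_t=\zeta_i\big]>0 .$$

Proof: see Appendix.

This is Scaillet's variance, since his term $\bar m_i$ stands for $Q_if(Q_i\mid\zeta_i)$.[^2] The two expressions agree because, given $Z_t=\zeta_i$, the variable $(Q_i-Y_t)_+$ has mean $p(Q_i+m_i)$ and second moment $p(Q_i^2+2Q_im_i+H_i)$. It is positive with probability $p$ and zero otherwise, so its variance is positive. Its centred version is the score

$$\psi_i(x)=(Q_i-x)_+-p(Q_i+m_i).$$

[^2]: His normalisation by $\bar V_i^2$, instead of $\bar V_i$, is a misprint.

## 4 Two counterexamples to the printed statement

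The proof does not use this section. We take $d=1$, drop the index $i$, and write $\varphi$ for the standard normal density.

**Example 1 (kernel tails).** Let $(Y_t)$ be the stationary Markov chain with transition density $\varphi(y)(1+\frac12\sin x\sin y)$ from $x$ to $y$. This density is at least $\varphi(y)/2$, so the chain is uniformly mixing at a geometric rate. Take $Z_t=(Y_{t-1},Y_{t-2})'$, $\zeta=(-\pi/2,0)'$, and $p$ such that $Q=0$. Use $l=\varphi$, the kernel $\frac34(1+|u|)^{-5/2}$ for both lags, and all bandwidths equal to $h=T^{-2/11}$. The printed assumptions hold with $\omega=3$.

The weights are positive, $\hat\phi(\hat Q)=p\hat f$, and $(Q-x)L_y(x)\le(Q-x)_+$. Hence
$$p\hat f\,(\hat m-m)\le N^{-1}\sum_t w_t\psi(Y_t).$$
The right side has variance $O(1/N)$. Moreover,
$$E[\psi(Y_t)\mid Z_t=z]=-\tfrac14e^{-1/2}(1+\sin z_1)\le0.$$
Integrating over $0\le z_1\le1$, $|z_2|\le h$ alone shows that its mean is at most $-ch^{3/2}$, with $c>0$. Since $Nh^3=T^{1/11}$ and $\hat f=O_p(1)$, we get $N^{1/2}(\hat m-m)\to-\infty$ in probability.

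**Example 2 (consecutive observations).** List i.i.d. standard normal draws, each once or twice according to a fair coin, and take the stationary version. Let $Z_t=Y_{t-2}$ and use Gaussian kernels. The process is geometrically mixing and values two or more dates apart are independent, so the printed assumptions hold.

The terms $w_t\psi(Y_t)$ are centred and are uncorrelated beyond lag one. Their lag-one correlation tends to $P(Y_{t+1}=Y_t,\,Y_{t-1}=Y_{t-2})=1/6$. The variance of their normalised sum thus tends to $4/3$ of the nominal value. Given the coins, the terms are centred and 3-dependent, so the fourth moment of this sum is bounded and every weak limit has the larger variance. Steps 3 and 4 of the appendix still apply, since they need only $\sum_sc_s=O(1)$. The stated limit therefore fails.

## 5 Concluding remarks

One covariance bound gives the normality of the score average, the independence across points, and the rate for VaR that is needed. The limit law of the VaR estimator (Scaillet's Proposition 1) is neither used nor reproved. No density is estimated in the direction of the losses, which is why $h$ needs no lower bound.

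## APPENDIX

### Proof of Proposition 1

We use two classical results.

- *Davydov's inequality* (Davydov (1968); Hall and Heyde (1980), Corollary A.2). If real variables $A,A'$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, and $\gamma>2$, then $|\operatorname{Cov}(A,A')|\le8\alpha^{1-2/\gamma}\|A\|_\gamma\|A'\|_\gamma$. For complex variables, with $\operatorname{Cov}(A,A')=EAA'-EA\,EA'$, it holds with constant 32.
- *Lyapunov's theorem.* If $X=X^{(T)}$ satisfies $TEX\to0$, $TEX^2\to\sigma^2$ and $TE|X|^\gamma\to0$ for some $\gamma>2$, then the sum of $T$ independent copies of $X$ converges in law to $\mathcal N(0,\sigma^2)$.

Constants $C,c>0$ do not depend on $T$. Choose disjoint balls $B_i$ centred at $\zeta_i$, small enough for the local conditions of Assumption 2 to hold on them. Put

$$K_{it}=w_{it}\mathbb 1\{Z_t\in B_i\},\qquad \langle g\rangle_i=N_i^{-1}\sum_tK_{it}\,g(Y_t).$$

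Since $|L_y|\le\int|l|$, Assumption 1 and Markov's inequality show that replacing $w_{it}$ by $K_{it}$ changes $\hat f_i$, $\hat\phi_i(y)$ and $\bar\phi_i(y)$ by $o_p(N_i^{-1/2})$, uniformly in $y$. A change of variables gives

$$E\langle g\rangle_i=\int K_i(u)\,r_g(\zeta_i-h^{(i)}u)\,du,\qquad r_g(z)=\mathbb 1_{B_i}(z)\int g(y)f(y,z)\,dy .$$

We also use the usual bias bound. If $r$ is bounded and $C^2$ near $x_0$, then $|r(x-v)-r(x)+\nabla r(x)'v|\le C\|v\|^2$ for all $v$ and all $x$ near $x_0$. The kernels are symmetric with finite second moments. Smoothing $r$ with them therefore changes it by $O(\|h^{(i)}\|^2+h^2)=o(N_i^{-1/2})$, uniformly near $x_0$.

**Step 1. A covariance bound.** Let $G_{it}=1+|\psi_i(Y_t)|$ and $W_{it}=b_i^{-1/2}|K_{it}|G_{it}$. The kernels are bounded and integrable, so 2(c) and 2(f) give

$$E|K_{it}|G_{it}^\gamma\le Cb_i,\qquad EW_{it}^{\,q}\le Cb_i^{1-q/2}\quad(1\le q\le\gamma). \tag{2}$$

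For $s\ge1$, let $c_s$ be the supremum of $|\operatorname{Cov}(A,A')|$ over all $i,j$, all complex functions $A$ of $(Y_t)_{t\le0}$ with $|A|\le W_{i0}$, and all complex functions $A'$ of $(Y_s,Z_s)$ with $|A'|\le W_{js}$. We claim that

$$\sum_{s\ge1}c_s\to0\qquad(T\to\infty). \tag{3}$$

Put $\beta=(b_ib_j)^{1/2}$ and $\rho=1-2/\gamma$. Apply Hölder's inequality to $G_{i0}\cdot G_{js}\cdot1$, with exponents $\gamma,\gamma,1/\rho$, under the measure $|K_{i0}K_{js}|\,dP$. With (2), this gives

$$|\operatorname{Cov}(A,A')|\le EW_{i0}W_{js}+EW_{i0}\,EW_{js}\le C\big(E|K_{i0}K_{js}|/\beta\big)^\rho+C\beta .$$

For $s\le s_0$, we have $E|K_{i0}K_{js}|\le C\min(b_ih_{j1},b_j)\le C\beta h_{j1}^{1/2}$ by 2(d) and (2). Thus $c_s\to0$.

For $s>s_0$, 2(d) gives $E|K_{i0}K_{js}|\le C\beta^2$. Thus $|\operatorname{Cov}(A,A')|\le C\beta^\rho$, and again $c_s\to0$.

If moreover $s>\tau_n$, Davydov's inequality and (2) give $|\operatorname{Cov}(A,A')|\le C(\alpha_{s-\tau_n}/\beta)^\rho$. The geometric mean of the last two bounds is free of $T$:

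$$c_s\le C\alpha_{s-\tau_n}^{\rho/2}.$$

Since $\alpha_s$ is nonincreasing, 2(a) gives $\alpha_s^{1-2/\theta}=O(s^{-2})$. Since $\rho>1-2/\theta$, the sequence $\alpha_s^{\rho/2}$ is summable. Dominated convergence proves (3).

**Step 2. Normality of the score averages.** Fix $\lambda\in\mathbb R^d$ and let

$$X_t=\sum_i\lambda_iN_i^{-1/2}K_{it}\psi_i(Y_t),\qquad \mathrm e(x)=\exp(\sqrt{-1}\,x),\qquad P_t=\mathrm e(X_1+\dots+X_t),$$

with $P_0=1$ and $\chi=E\,\mathrm e(X_1)$. Then

$$EP_t-\chi\,EP_{t-1}=\operatorname{Cov}\big(P_{t-1},\mathrm e(X_t)\big)=\sum_{s=1}^{t-1}\operatorname{Cov}\big(P_s-P_{s-1},\ \mathrm e(X_t)-1\big).$$

The two arguments of the last covariance have modulus at most $|X_s|$ and $|X_t|$. Split them according to the balls containing $Z_s$ and $Z_t$. The pieces are bounded by $CT^{-1/2}W_{is}$ and $CT^{-1/2}W_{jt}$, so by stationarity the covariance has modulus at most $Cc_{t-s}/T$. Since $|\chi|\le1$,

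$$|EP_T-\chi^T|\le\sum_{t=1}^T|EP_t-\chi\,EP_{t-1}|\le C\sum_{s\ge1}c_s\to0 .$$

We may therefore treat the $X_t$ as independent, and it remains to check Lyapunov's conditions. On $B_i$,

$$r_{\psi_i}(z)=\big(Q_i+m(Q_i,z)\big)\phi(Q_i,z)-p(Q_i+m_i)f(z).$$

This function is $C^2$ and vanishes at $\zeta_i$, so the bias bound gives $TEX_1\to0$.

Similarly, $r_{\psi_i^2}$ is a polynomial in $f(z)$, $\phi(Q_i,z)$, $m(Q_i,z)$ and $H(Q_i,z)$ on $B_i$. It is thus bounded, and continuous at $\zeta_i$. As the balls are disjoint,

$$TEX_1^2\to\sum_i\lambda_i^2\kappa_i\,r_{\psi_i^2}(\zeta_i)=\sum_i\lambda_i^2(pf_i\bar V_i)^2 .$$

Finally, (2) gives $TE|X_1|^\gamma\le C\sum_iN_i^{1-\gamma/2}\to0$. Since $\lambda$ is arbitrary,

$$\big(N_i^{1/2}\langle\psi_i\rangle_i\big)_{i\le d}\ \Rightarrow\ \mathcal N\Big(0,\operatorname{diag}\big((pf_i\bar V_i)^2\big)\Big). \tag{4}$$

**Step 3. A crude rate for VaR.** Fix $i$ and drop it from the notation, except in $h^{(i)}$. Let $\delta=N^{-3/10}$. We show that $\hat f\to f(\zeta)$ in probability and that, with probability tending to one,

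$$|\hat Q-Q|\le\delta,\qquad \hat\phi(\hat Q)=p\hat f. \tag{5}$$

Let $U(y)=N^{-1}\sum_tK_t^{\pm}I_y(Y_t)$, where $K_t^\pm$ is the positive or the negative part of $K_t$. By (2) and (3), $\operatorname{Var}U(y)\le C/N$ for all $y\in[-\infty,\infty]$. The function $U$ is nondecreasing, and $EU$ is continuous and bounded by $C$. Cut the line into $M=\lceil N^{1/3}\rceil$ intervals on each of which $EU$ rises by at most $C/M$. Monotonicity, and the variance bound at the endpoints, give

$$E\sup_y|U(y)-EU(y)|\le C/M+C(M/N)^{1/2}=O(N^{-1/3}).$$

Taking $y=\infty$ shows that $\hat f\to f(\zeta)>0$ in probability. By (1), we also have, uniformly in $y$,

$$\hat\phi(y)-p\hat f=D_T(y)+O_p(N^{-1/3}), \tag{6}$$

where

$$D_T(y)=\iint l(v)K(u)\,D(y-hv,\zeta-h^{(i)}u)\,du\,dv,\qquad D(y,z)=\mathbb 1_B(z)\big(\phi(y,z)-pf(z)\big).$$

The function $D$ is bounded, and it is $C^2$ near $(Q,\zeta)$ because $\phi(y,z)=\phi(Q,z)+\int_Q^yf(u,z)\,du$. Also, $D(\cdot,\zeta)$ is nondecreasing and uniformly continuous, and it vanishes at $Q$ with positive slope. Fix a small $\varepsilon>0$.

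- For $|y-Q|\le\varepsilon$, the bias bound gives $D_T(y)=D(y,\zeta)+o(N^{-1/2})$ uniformly.
- For $y\le Q-\varepsilon$, $D_T(y)\to D(y,\zeta)$ uniformly. Indeed, 2(c) and Scheffé's lemma give $\sup_{y\le Q}|D(y,z)-D(y,\zeta)|\to0$ as $z\to\zeta$, and dominated convergence applies in $(u,v)$.

For large $T$, therefore, $D_T\le-c\delta$ on $(-\infty,Q-\delta]$ and $D_T(Q+\delta)\ge c\delta$. The error in (6) is $o_p(\delta)$. So, with probability tending to one, $\hat f>0$ and the continuous function $\hat\phi-p\hat f$ is negative on $(-\infty,Q-\delta]$ and positive at $Q+\delta$. Its first zero is then $\hat Q$, which proves (5).

**Step 4. Linearisation.** On the event (5),

$$p\hat f\,(\hat m-m)=Q\hat\phi(\hat Q)-\bar\phi(\hat Q)-p(Q+m)\hat f=\langle\psi\rangle+\langle R\rangle+o_p(N^{-1/2}),$$

where $R(x)=(Q-x)\big(L_{\hat Q}(x)-I_Q(x)\big)$. The indicators $I_{\hat Q-hv}(x)$ and $I_Q(x)$ differ only for $x$ between $Q$ and $\hat Q-hv$. By (1) and (5),

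$$|R(x)|\le\bar R(x):=\int|l(v)|\,|x-Q|\,\mathbb 1\{|x-Q|\le\delta+h|v|\}\,dv ,$$

and $\bar R$ is not random. For $z\in B$ and every $a>0$,

$$\int_{|x-Q|\le a}|x-Q|\,f(x,z)\,dx\le Ca^2 .$$

This holds for small $a$ because $f(x,z)$ is bounded near $(Q,\zeta)$, and for the other $a$ because the integral is at most $af(z)$. Consequently

$$E\Big[N^{-1}\sum_t|K_t|\bar R(Y_t)\Big]\le C\int|l(v)|(\delta+h|v|)^2dv=O(\delta^2+h^2)=o(N^{-1/2}).$$

By Markov's inequality, $\langle R\rangle=o_p(N^{-1/2})$. Thus, for each $i$,

$$p\hat f_i\,N_i^{1/2}(\hat m_i-m_i)=N_i^{1/2}\langle\psi_i\rangle_i+o_p(1).$$

Since $\hat f_i\to f_i$ in probability, (4) and Slutsky's lemma complete the proof. ∎
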